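# A short proof of a corrected expansion for the beta kernel quantile estimator under right censoring

Claude

*Autonomous unpublished manuscript*

---

Park (2006) stated an asymptotic expansion for the beta kernel quantile estimator from right-censored data. We give a short proof that uses Doob's inequalities and monotonicity in place of a Bahadur representation and an oscillation bound for the quantile process. The original statement needs a correction, and under its hypotheses alone we prove it with one explicit additional tail term. If the lifetime has a finite moment of some positive order or the censoring time is bounded, this term is of smaller order in probability than the bias scale. If also the bandwidth satisfies $b_n\log n\to0$, the original expansion holds exactly as stated. Two examples show that neither condition can simply be omitted.

---

KEY WORDS: Beta kernel; Quantile; Censoring; Product-limit estimator; Martingale; Asymptotic expansion

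## 1 INTRODUCTION

Let $F$ be a lifetime distribution with density $f$ and quantile function $Q$. Let $\hat F_n$ and $\hat Q_n$ be the product-limit estimators of $F$ and $Q$ from a right-censored sample of size $n$.

Kernel averages of sample quantiles were studied by Parzen (1979) and Yang (1985), and for censored data by Padgett (1986) and Lio *et al.* (1986). Chen (1999, 2000) used beta densities as kernels on the unit interval. Park (2006) averaged $\hat Q_n$ against such a kernel with bandwidth $b_n$ to obtain an estimator $\mathrm{BQ}_n(p)$. Suppose that $p$ lies below the level at which censoring becomes complete, that $F$ is twice differentiable at $\xi=Q(p)$ with $f(\xi)>0$, and that $b_n\to0$. His Theorem 1 asserts that

$$
\sqrt n\{\mathrm{BQ}_n(p)-Q(p)\}=-\sqrt n\,\frac{\hat F_n(\xi)-p}{f(\xi)}+n^{1/2}b_n\,\mu(p)+o(n^{1/2}b_n)+o_p(1), \tag{1}
$$

where $\mu(p)=(1-2p)Q'(p)+\frac12p(1-p)Q''(p)$. His proof, the only one we know, relies on the almost-sure Bahadur representation of Cheng (1984), an oscillation argument of Lio *et al.* (1986), and a remainder estimate of Chen (2000).

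In this paper we need none of these three results. Near $p$, we trap $\hat Q_n$ between two translates of $Q$. Away from $p$, we use the fact that the area between two quantile functions is the area between their distribution functions. What we need about $\hat F_n$ is derived from a single martingale.

Formula (1) is false in the stated generality, because the kernel gives positive weight to the largest observation. We therefore prove it, under exactly the original hypotheses, with one explicit extra term. Thus (1) is true precisely when its remainders can absorb that term. Suppose that the lifetime has a finite moment of some positive order or that the censoring time is bounded. We then obtain (1) for every $b_n\to0$ if $o(n^{1/2}b_n)$ is read in probability, and with a nonrandom $o(n^{1/2}b_n)$ if $b_n\log n\to0$. Section 4 gives counterexamples when either condition is dropped.

The individual devices are classical. The separation of bias from random error follows Yang (1985) and Park (2006). Inversion by monotonicity is the idea of Ghosh (1971); see also Vervaat (1972) and, for censored data, Doss and Gill (1992). The martingale and the linear bound in Lemma 1 are due to Gill (1980, 1983). The bias calculation is the argument of Voronovskaya (1932) for Bernstein polynomials. Our contribution is to combine them into a short proof and to identify the missing term.

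## 2 THE PRODUCT-LIMIT ESTIMATOR

In this section we fix the model and prove the bounds needed for $\hat F_n$. The lifetimes $T_1,\dots,T_n$ are iid from $F$. The censoring times $U_1,\dots,U_n$ are iid from an arbitrary distribution $H$, independently of the lifetimes. All these times are nonnegative. We observe $X_i=T_i\wedge U_i$ and $\Delta_i=1\{T_i\le U_i\}$, where $\wedge$ denotes the minimum. Put $S=1-F$, $G=1-S(1-H)$, $X_{(n)}=\max_iX_i$, and

$$
N(x)=\#\{i:X_i\le x,\ \Delta_i=1\},\qquad Y(x)=\#\{i:X_i\ge x\}.
$$

Since $F$ is continuous, almost surely no death time is tied with another observation. The estimator of Kaplan and Meier (1958) is $\hat F_n=1-\hat S_n$, where $\hat S_n(x)=0$ for $x\ge X_{(n)}$ and

$$
\hat S_n(x)=\prod_{s\le x}\{1-1/Y(s)\}\qquad\text{for }x<X_{(n)}.
$$

Here and below, the product runs over the jump times of $N$. The quantile function $\hat Q_n(t)=\inf\{x:\hat F_n(x)\ge t\}$ satisfies $\hat Q_n(t)>x$ if and only if $\hat F_n(x)<t$. Hence

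$$
\hat Q_n(t)\wedge z=\int_0^z1\{\hat F_n(x)<t\}\,dx,\qquad 0<t<1,\quad 0<z\le\infty, \tag{2}
$$

and the same holds for $Q$ and $F$.

Fix $0<p<p_0$, where $p_0=\min[1,\inf\{t:H(Q(t))=1\}]$, and write $\xi=Q(p)$. Fix also $\tau>\xi$ with $G(\tau)<1$. For instance, $\tau=Q(p')$ will do for any $p'\in(p,p_0)$.

We use the following basic fact about counting processes (Fleming and Harrington, 1991, Chapters 1 and 2). Let $\Lambda=-\log S$ and $dM=dN-Y\,d\Lambda$. On any interval $[0,z]$ with $S(z)>0$, and for any bounded predictable $\phi$, the process $\int_0^x\phi\,dM$ is a mean-zero martingale with second moment $E\int_0^x\phi^2Y\,d\Lambda$.

**Lemma 1.** *Let $D_n=\hat F_n-F$. Then*

(i) $\sup_{0\le x\le\tau}|D_n(x)|=O_p(n^{-1/2})$;

(ii) $\sup_{|x-\xi|\le\eta_n}|D_n(x)-D_n(\xi)|=o_p(n^{-1/2})$ *for any positive constants $\eta_n\to0$;*

(iii) $\hat S_n(x)\le W_nS(x)$ *for all $x$, where $W_n=O_p(1)$.*

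*Proof.* For $x$ with $S(x)>0$, put

$$
R(x)=e^{\Lambda(x\wedge X_{(n)})}\prod_{s\le x}\{1-1/Y(s)\}.
$$

Then $0\le R\le1/S$, and $R=\hat S_n/S$ on $[0,X_{(n)})$. While $Y>0$, the process $R$ grows by $R\,d\Lambda$ between deaths and is multiplied by $1-1/Y$ at a death. That is,

$$
R(x)=1-\int_0^xR(s-)\frac{1\{Y(s)>0\}}{Y(s)}\,dM(s).
$$

So $R$ is a nonnegative martingale with mean one. Doob's maximal inequality gives $P(\sup R>\lambda)\le1/\lambda$, which proves (iii) with $W_n=\sup R$.

For $s\le\tau$, the variable $Y(s)$ is binomial with success probability at least $1-G(\tau)$. Therefore

$$
E\frac{1\{Y(s)>0\}}{Y(s)}\le E\frac{2}{Y(s)+1}\le\frac{2}{n\{1-G(\tau)\}}.
$$

Doob's $L^2$ inequality now gives, for $0\le y<z\le\tau$,

$$
E\sup_{y\le x\le z}\{R(x)-R(y)\}^2\le\frac{8\{\Lambda(z)-\Lambda(y)\}}{nS(\tau)^2\{1-G(\tau)\}}.
$$

Outside an event of probability $G(\tau)^n\to0$, we have $D_n=S(1-R)$ on $[0,\tau]$. Taking $[y,z]=[0,\tau]$ proves (i). For (ii), write

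$$
D_n(x)-D_n(\xi)=S(x)\{R(\xi)-R(x)\}+\{S(x)-S(\xi)\}\{1-R(\xi)\}.
$$

Take $[y,z]=[\xi-\eta_n,\xi+\eta_n]$ and use the continuity of $\Lambda$ and $S$, together with $1-R(\xi)=O_p(n^{-1/2})$. □

## 3 THE EXPANSION OF THE BETA KERNEL ESTIMATOR

In this section we record two properties of the kernel and then prove the expansion. Let $K_n$ be the beta density with parameters $p/b_n+1$ and $(1-p)/b_n+1$, where $b_n\to0$. The estimator is

$$
\mathrm{BQ}_n(p)=\int_0^1\hat Q_n(t)K_n(t)\,dt.
$$

The kernel has mean $m=(p+b_n)/(1+2b_n)$ and variance $b_nm(1-m)/(1+3b_n)$, so

$$
\int_0^1(t-p)K_n\,dt=(1-2p)b_n+O(b_n^2),\qquad \int_0^1(t-p)^2K_n\,dt=p(1-p)b_n+O(b_n^2). \tag{3}
$$

Also, for each $\delta>0$ and $k\ge0$ there are $C,c>0$ such that, for all large $n$,

$$
K_n(t)\le Ce^{-c/b_n}(1-t)^k\qquad\text{whenever }|t-p|\ge\delta. \tag{4}
$$

To see this, note that $K_n=g^{1/b_n}/\int g^{1/b_n}$, where $g(t)=t^p(1-t)^{1-p}$ has its only maximum at $p$. Choose $0<u<v<g(p)$ with $g(t)\le u$ for $|t-p|\ge\delta$, and put $a=k/(1-p)$. For such $t$ and $1/b_n\ge a$, the numerator is at most $u^{1/b_n-a}g(t)^a\le u^{1/b_n-a}(1-t)^k$. The denominator is at least $v^{1/b_n}$ times the length of $\{g\ge v\}$. This gives (4) with $c=\log(v/u)$.

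The extra term in the expansion is

$$
J_n=\int_0^1\{\hat Q_n(t)-\tau\}^+K_n(t)\,dt.
$$

To bound it, we use the tail condition

$$
\int_0^{\tau_H}S(x)^k\,dx<\infty\quad\text{for some }k>0,\qquad\text{where }\tau_H=\sup\{x:H(x)<1\}. \tag{T}
$$

Since $S$ is monotone, (T) holds if and only if $U_1$ is bounded or $ET_1^\alpha<\infty$ for some $\alpha>0$. In particular, it is automatic when $p_0<1$.

**Theorem 2.** *Let $0<p<p_0$ and $b_n\to0$, and let $F$ be twice differentiable at $\xi$ with $f(\xi)>0$.*

(a) *With a nonrandom term $o(n^{1/2}b_n)$,*

$$
\sqrt n\{\mathrm{BQ}_n(p)-Q(p)\}=-\sqrt n\,\frac{\hat F_n(\xi)-p}{f(\xi)}+n^{1/2}b_n\,\mu(p)+o(n^{1/2}b_n)+o_p(1)+\sqrt n\,J_n .
$$

(b) *If (T) holds, then $J_n=O_p(e^{-c/b_n})$ for some $c>0$. Consequently (1) holds with $o(n^{1/2}b_n)$ read in probability. If also $b_n\log n\to0$, then (1) holds with a nonrandom $o(n^{1/2}b_n)$.*

*Proof.* The hypotheses imply that $f=F'$ exists near $\xi$ and is continuous at $\xi$, and that $Q$ is twice differentiable at $p$. Put

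$$
s_n=-D_n(\xi)/f(\xi),\qquad e_n(t)=\hat Q_n(t)\wedge\tau-Q(t)\wedge\tau-s_n .
$$

Then $s_n=O_p(n^{-1/2})$ by Lemma 1(i), and

$$
\mathrm{BQ}_n(p)-\xi=s_n+\int_0^1\{Q(t)\wedge\tau-\xi\}K_n(t)\,dt+\int_0^1e_n(t)K_n(t)\,dt+J_n. \tag{5}
$$

By (4), we may let $\delta_n\to0$ so slowly that $\sup_{t\notin I_n}K_n(t)=o(b_n)$, where $I_n=[p-\delta_n,p+\delta_n]$.

*The bias.* Write

$$
Q(t)\wedge\tau-\xi=Q'(p)(t-p)+\tfrac12Q''(p)(t-p)^2+r(t).
$$

The function $r$ is bounded, and $r(t)=o((t-p)^2)$ as $t\to p$. The integral of $rK_n$ is thus $o(b_n)$ over $I_n$ by (3), and $o(b_n)$ outside $I_n$ by the choice of $\delta_n$. By (3), the first integral in (5), which is nonrandom, equals $b_n\mu(p)+o(b_n)$.

*Levels near $p$.* Fix $\varepsilon>0$, and for $t\in I_n$ put $x_\pm(t)=Q(t)+s_n\pm\varepsilon n^{-1/2}$. With probability tending to one, all these points lie within $\eta_n=\sup_{I_n}|Q-\xi|+n^{-1/4}$ of $\xi$, and $\eta_n\to0$. The mean value theorem and Lemma 1(ii) give, uniformly in $t\in I_n$,

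$$
\begin{aligned}
\hat F_n(x_\pm)-t&=\{F(x_\pm)-F(Q(t))\}+D_n(x_\pm)\\
&=f(\xi)(s_n\pm\varepsilon n^{-1/2})+D_n(\xi)+o_p(n^{-1/2})\\
&=\pm\varepsilon f(\xi)n^{-1/2}+o_p(n^{-1/2}).
\end{aligned}
$$

So, with probability tending to one, $\hat F_n(x_-)<t<\hat F_n(x_+)$ for all $t\in I_n$, and hence $x_-<\hat Q_n(t)\le x_+$. The truncation at $\tau$ has no effect here, because $\xi+\eta_n<\tau$ for large $n$. As $\varepsilon$ is arbitrary, $\sup_{I_n}|e_n|=o_p(n^{-1/2})$.

*Levels away from $p$.* By (2), Fubini's theorem and Lemma 1(i),

$$
\int_0^1|e_n(t)|\,dt\le\int_0^\tau|D_n(x)|\,dx+|s_n|=O_p(n^{-1/2}).
$$

Therefore

$$
\Big|\int_0^1e_nK_n\,dt\Big|\le\sup_{I_n}|e_n|+\sup_{t\notin I_n}K_n(t)\int_0^1|e_n|\,dt=o_p(n^{-1/2}).
$$

Multiplying (5) by $\sqrt n$ proves (a).

*The tail.* Since $f(\xi)>0$, we can choose $\delta>0$ with $p+\delta<F(\tau)$. With probability tending to one, $\hat F_n(\tau)\ge p+\delta$, so the integrand of $J_n$ vanishes for $t\le p+\delta$. On this event (4), (2) and Lemma 1(iii) give, with $k$ as in (T),

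$$
\frac{J_n}{Ce^{-c/b_n}}\le\int_0^1\hat Q_n(t)(1-t)^k\,dt\le\int_0^{X_{(n)}}\hat S_n(x)^k\,dx\le W_n^k\int_0^{\tau_H}S(x)^k\,dx=O_p(1).
$$

Finally, $e^{-c/b_n}=o(b_n)$ always, and $e^{-c/b_n}=o(n^{-1/2})$ if $b_n\log n\to0$. This proves (b). □

**Corollary 3.** *Under the hypotheses of Theorem 2, assume (T) and $n^{1/2}b_n\to0$. Then $\sqrt n\{\mathrm{BQ}_n(p)-Q(p)\}$ is asymptotically normal with mean zero and variance $v(p)/f(\xi)^2$, where*

$$
v(p)=(1-p)^2\int_0^p\frac{du}{(1-u)^2\{1-H(Q(u))\}}.
$$

*Proof.* By Theorem 2, the statistic equals $-\sqrt n\,D_n(\xi)/f(\xi)+o_p(1)$. The central limit theorem for the product-limit estimator (Gill, 1980) states that $\sqrt n\,D_n(\xi)$ converges in distribution to $N(0,v(p))$ when $F$ is continuous and $G(\xi)<1$. □

## 4 TWO ILLUSTRATIVE EXAMPLES

We now show why the conditions in Theorem 2(b) are present. Neither example is used in the proof above. Put $\bar L_n(u)=\int_u^1K_n(t)\,dt$. By (2),

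$$
\mathrm{BQ}_n(p)=\int_0^\infty\bar L_n(\hat F_n(x))\,dx,\qquad J_n=\int_\tau^\infty\bar L_n(\hat F_n(x))\,dx.
$$

**Example 1: (T) is necessary for (1) to hold for all $b_n\to0$.** Take any $F$, $H$ and $p$ that satisfy the hypotheses of Theorem 2 but not (T). One choice is $S(x)=1/\log(e+x)$ with exponential censoring. Since (T) fails, $\tau_H=\infty$ and $S>0$ everywhere, so Lemma 1(i) applies to every $\tau>\xi$.

First hold the bandwidth at a constant $b$, and put $k=(1-p)/b+1$. Then $\bar L_n(u)\ge c_b(1-u)^k$ on $[0,1]$ for some $c_b>0$. Hence, in probability,

$$
\mathrm{BQ}_n(p)\ge c_b\int_0^\tau\hat S_n(x)^k\,dx\longrightarrow c_b\int_0^\tau S(x)^k\,dx .
$$

The limit is unbounded in $\tau$, so $\mathrm{BQ}_n(p)\to\infty$ in probability for every fixed $b$.

Now choose $n_1<n_2<\cdots$ such that, with bandwidth $1/j$, we have $P\{\mathrm{BQ}_n(p)>j\}\ge1-1/j$ for all $n\ge n_j$. Set $b_n=1/j$ for $n_j\le n<n_{j+1}$. Then $b_n\to0$ and $\mathrm{BQ}_n(p)\to\infty$ in probability. Under either reading, (1) would imply convergence to $Q(p)$, so (1) fails.

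**Example 2: a nonrandom remainder needs a bandwidth restriction, even for bounded data.** Let $f=1/2$ on $(0,1)\cup(2,3)$, and let $1-H(x)=(2-x)^3$ on $[1,2]$. Then $p_0=1/2$ and (T) holds. Take $p=1/4$ and $\tau=1$.

No death is observed after time 1, so $J_n=(X_{(n)}-1)^+\bar L_n(\hat F_n(1))$. By Lemma 1(i) and (4),

$$
\bar L_n(\hat F_n(1))=w_n+o_p(n^{-1/2}),\qquad\text{where }w_n=\bar L_n(1/2).
$$

The variable $V_n=n^{1/3}(2-X_{(n)})$ satisfies $P(V_n>y)\to e^{-y^3/2}$ for $y>0$, and

$$
\sqrt n\,J_n=\sqrt n\,w_n-n^{1/6}w_nV_n+o_p(1).
$$

Since $\bar L_n(1/2)>0$ at every fixed bandwidth, we can let $b_n\to0$ so slowly that $n^{1/6}w_n\to\infty$. As $V_n$ has a nondegenerate limit, $\sqrt n\,J_n$ is then not a nonrandom sequence plus $o_p(1)$. By Theorem 2(a), formula (1) fails when its term $o(n^{1/2}b_n)$ is required to be nonrandom.

## 5 CONCLUDING REMARKS

We have derived the expansion of the beta kernel quantile estimator, with an explicit tail term, from one martingale and elementary properties of inverse functions. The original argument loses this term where it bounds $\sqrt n(\hat Q_n-Q)$ uniformly over levels up to 1. That supremum is infinite whenever the lifetime is unbounded.

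Under (T), the expansion holds exactly as originally stated for every bandwidth $b_n=O(n^{-\gamma})$ with $\gamma>0$. When $b_n\log n\not\to0$, we have not characterized the pairs $(F,H)$ for which the remainder can be taken nonrandom. Theorem 2(a) reduces that question to the behavior of $J_n$.
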